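# A Short Proof of the Batch Ensemble Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Batch Ensemble algorithm of Cassel, Levy and Mansour attains variance-dependent regret in Bernoulli bandits without using confidence intervals. We give a short proof of its regret theorem that constructs no confidence interval either, and imports no concentration or anti-concentration inequality. For a fixed confidence level and number of arms, the proof improves the factor $\log^2 T$ to $\log T\log\log T$. One constant in the original statement needs correcting: its gap-dependent bounds are false at very small failure probabilities. We prove them for all parameters with the leading coefficient doubled, and show that no smaller correction suffices. The gap-free bound holds as originally stated, with better constants.

## 1 Introduction

A learner in a stochastic multi-armed bandit must find the best of $K$ arms while paying for each trial of a worse one. The usual solution is optimism: play the arm whose mean loss could plausibly be the smallest. UCB (Auer, Cesa-Bianchi and Fischer 2002) and UCB-V (Audibert, Munos and Szepesvári 2009) implement this with explicit confidence intervals.

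Cassel, Levy and Mansour (2025), henceforth CLM, showed that it is enough to split each arm's samples into batches and trust the smallest of the slightly shrunken batch averages. Their analysis rests on two outside results. Optimism comes from a binomial inequality of Wiklund (2023), with separate cases for small batches and large means. Bernstein's inequality gives a confidence interval at every sample size, which is then inverted to count pulls. Two threshold optimizations produce the gap-free bounds.

In this work, we show that most of these steps can be removed.

**Our Contributions.** We prove the regret theorem from first principles, with three simplifications.

1. The shrinkage in the estimator makes Wiklund's inequality unnecessary. Optimism follows from one application of Jensen's inequality.
2. Each sub-optimal arm is examined at one predetermined sample size. There is no interval to build or invert, and these arms need no union bound over time.
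3. All the regret bounds follow from one inequality on pull counts, with no thresholds to tune.

The resulting bound (Theorem 4) is smaller in order than that of CLM. It gives their gap-free bound for all parameters. It gives their gap-dependent bounds verbatim once $\delta T\ge 38Kl^2$, where $\delta$ is the failure probability and $l$ is the number of batches. For all other parameters it gives them with the leading coefficient doubled. Proposition 6 shows that the printed coefficient is false in general and that the factor $2$ is optimal.

**Related work.** The individual tools are classical. A random variable with a log-concave survival function exceeds its mean with probability at least $1/e$ (Barlow and Proschan 1965; compare Grünbaum 1960). The Jensen argument for such bounds goes back to van Zwet (1964). Arab, Oliveira and Wiklund (2021, Corollaries 8 and 11) state the bound for Beta distributions and use their link with the binomial. Our Lemma 1 is a direct proof of the case we need. It is also a special case of the conjecture of Feige (2006), proved by Fu et al. (2026) and Nie and Wei (2026); see also Milojević and Sudakov (2026).

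Lemma 2 is a form of the Chernoff bound. Examining an arm at one sample size is borrowed from the analysis of UCB in Lattimore and Szepesvári (2020, Theorem 7.1). Deriving gap-free bounds by Cauchy–Schwarz is standard.

Apart from CLM, the closest work is Cassel and Rosenberg (2026). They already derive optimism from a shrunken average, by citing Feige's inequality with constant $1/13$. They cover general bounded losses and remove a logarithmic factor, but for a different algorithm, which uses a quantile in place of the minimum. We analyze the original algorithm.

## 2 Preliminaries

**Problem setup.** There are $K\ge2$ arms, a horizon $T\ge 1$ and a failure probability $\delta\in(0,1)$. The $n$-th pull of arm $a$ returns a loss $\ell_{n,a}\sim\mathrm{Ber}(\mu_a)$, and all losses are independent. Fix an arm $a_\star$ of smallest mean $\mu_\star$, and write
$$
\Delta_a=\mu_a-\mu_\star,\qquad \sigma_a^2=\mu_a(1-\mu_a),\qquad s_a=\min\{\sigma_a^2,\mu_\star\}.
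$$
If $n_{t,a}$ counts the pulls of arm $a$ in the first $t$ rounds, the pseudo-regret is
$$
\mathrm{regret}_T=\sum_a n_{T,a}\Delta_a .
$$
All sums over $a$ run over the sub-optimal arms, meaning those with $\Delta_a>0$. Logarithms are natural.

**Deviation bounds.** Fix an integer $m\ge0$ and $p\in[0,1]$, and let $k=\lfloor (m+2)p\rfloor$. Both bounds we need concern the non-increasing function
$$
G(u)=\Pr\big(\mathrm{Bin}(m,u)\le (m+2)p\big)=\sum_{j=0}^{\min\{k,m\}}\binom mj u^j(1-u)^{m-j},\qquad u\in[0,1].
\tag{1}
$$

**Lemma 1.** $G(p)\ge 1/e$.

**Proof.** If $k\ge m$ then $G\equiv1$. Otherwise, let $Z$ be the $(k+1)$-th smallest of $m$ independent uniform points in $[0,1]$, so that $G(u)=\Pr(Z>u)$. This order statistic has density $f(u)\propto u^k(1-u)^{m-k-1}$ and mean $(k+1)/(m+1)>p$.

By (1), $G/f$ is a positive combination of the decreasing functions $(1-u)^{k+1-j}/u^{k-j}$, $0\le j\le k$. Hence $(\log G)'=-f/G$ is decreasing, and $\log G$ is concave on $(0,1)$. Since $G(Z)$ is uniform on $[0,1]$, Jensen's inequality gives
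$$
\log G(p)\ \ge\ \log G(\mathbb E Z)\ \ge\ \mathbb E\log G(Z)\ =\ -1. \qquad\blacksquare
$$

**Lemma 2.** *Let $p<q\le1$, $\Delta=q-p$ and $v=q(1-p)$. Then*
$$
G(q)\le \exp\Big(2-\frac{(m+1)\Delta^2}{2v}\Big).
$$

**Proof.** Note that $v\ge\Delta$. If $m\Delta\le 2p$, then $(m+1)\Delta^2\le 2v$ and the bound exceeds $1$. Otherwise $x=(m+2)p/m$ lies in $[p,q)$. For $u\in(x,q)$ we have $u(1-u)\le v$. As $j\le mx$, each term of (1) has logarithmic derivative
$$
\frac{j-mu}{u(1-u)}\le-\frac{m(u-x)}{v}.
$$
Thus $G(u)\,e^{m(u-x)^2/(2v)}$ is non-increasing on $[x,q]$, and $G(q)\le e^{-m(q-x)^2/(2v)}$. Finally, $\Delta(\Delta+4p)\le 4v$ gives
$$
m(q-x)^2=m(\Delta-2p/m)^2\ \ge\ m\Delta^2-4p\Delta\ \ge\ (m+1)\Delta^2-4v. \qquad\blacksquare
$$

## 3 Algorithm and Main Results

Section 3.1 recalls the estimator of CLM and applies the two lemmas to it. Section 3.2 recalls their algorithm, states our regret bound and compares it with theirs. The bound is proved in Section 4.

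### 3.1 An Optimistic Mean Estimator

Deal the first $n$ losses of arm $a$ cyclically into $l$ batches. Batch $b\in[l]$ receives the indices $\tau_{n,b}=\{i\in[n]: i\equiv b \pmod l\}$. The estimator is
$$
\hat\mu_{n,a}=\min_{b\in[l]}\ \frac{1}{|\tau_{n,b}|+2}\sum_{i\in\tau_{n,b}}\ell_{i,a},
\tag{2}
$$
where empty sums are zero. It is defined for every $n\ge0$, whether or not the arm is actually pulled $n$ times.

**Lemma 3.** *Let $a$ be sub-optimal and put $v_a=\mu_a(1-\mu_\star)$. For all integers $n,m\ge0$,*
$$
\Pr(\hat\mu_{n,a_\star}>\mu_\star)\le e^{-3l/7},
\qquad
\Pr(\hat\mu_{lm,a}\le\mu_\star)\le l\exp\Big(2-\frac{(m+1)\Delta_a^2}{2v_a}\Big).
$$

**Proof.** The first event requires all $l$ independent batch estimates to exceed $\mu_\star$. By Lemma 1, its probability is at most $(1-1/e)^l\le e^{-3l/7}$. In the second event every batch has exactly $m$ samples. Apply Lemma 2 with $p=\mu_\star$ and $q=\mu_a$, and sum over the batches. $\blacksquare$

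### 3.2 The Batch Ensemble Algorithm

> **Algorithm 1 (Batch Ensemble, CLM).** The input is a number of batches $l$. In each round $t=1,2,\dots$, play any arm $a_t\in\arg\min_{a\in[K]}\hat\mu_{n_{t-1,a},\,a}$ and observe its next loss.

Our main result is the following (proof in Section 4).

**Theorem 4.** *Run Algorithm 1 with any integer $l\ge\frac73\log(2T/\delta)$, and let*
$$
C=2l\log\frac{K\min\{6T,\,15l\}}{\delta}.
$$
*With probability at least $1-\delta$, both of the following hold:*
$$
\mathrm{regret}_T\le C\sum_a\Big(\frac{s_a}{\Delta_a}+1\Big),
\qquad
\mathrm{regret}_T\le\sqrt{CT\sum_a s_a}+CK .
$$

**Comparison with the original statement.** Put $L=\log(6TK/\delta)$ and $V=\min\{\mu_\star K,\sum_a\sigma_a^2\}$. The main theorem of CLM (Theorem 5 in the arXiv version) takes $l=\frac72\log(2T/\delta)$. It asserts that, with probability at least $1-\delta$,
$$
\mathrm{regret}_T\le\frac72\sum_a\Big(\frac{\sigma_a^2}{\Delta_a}+2\Big)L^2\le\frac72\sum_a\Big(\frac{\mu_\star}{\Delta_a}+3\Big)L^2,
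\tag{3}
$$
$$
\mathrm{regret}_T\le\sqrt{14\,TV}\,L+11KL^2 .
\tag{4}
$$

**Corollary 5.** *Let $l$ be $\frac72\log(2T/\delta)$, rounded up or down. With probability at least $1-\delta$,*
$$
\mathrm{regret}_T\le\frac72\sum_a\Big(\frac{2\min\{\sigma_a^2,\mu_\star\}}{\Delta_a}+2\Big)L^2
\qquad\text{and}\qquad
\mathrm{regret}_T\le\sqrt{7\,TV}\,L+7KL^2 .
$$
*In particular, (4) holds. If $\delta T\ge38Kl^2$, then (3) holds on the same event.*

**Proof.** Since $y=\frac72\log(2T/\delta)>2$, either rounding satisfies $\frac23y\le l\le y+1\le\frac72L$. So Theorem 4 applies, with $C\le2lL\le7L^2$ and $\sum_as_a\le V$. If $\delta T\ge38Kl^2$, then $(15Kl/\delta)^2\le6TK/\delta$, and therefore $C\le lL\le\frac72L^2$. $\blacksquare$

For this choice of $l$ and fixed $K$ and $\delta$, we have $C=O(\log T\log\log T)$, whereas $L^2$ is of order $\log^2T$.

**The factor two is necessary.** Lemma 1 of CLM quotes Bernstein's inequality with the term $\sqrt{\sigma^2\log(1/\delta)/n}$. The correct term is $\sqrt{2\sigma^2\log(1/\delta)/n}$. The next result shows that the missing factor affects the theorem itself. It is proved in Appendix A and is not used for the upper bounds.

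**Proposition 6.** *Let $c>1$ and $0<\gamma<2c/(c+1)$. Take $\delta=T^{-c}$ and $l$ as in Corollary 5. There is a two-armed Bernoulli bandit, with gap $\Delta$, such that for all large $T$,*
$$
\Pr\Big(\mathrm{regret}_T>\frac72\Big(\frac{\gamma\mu_\star}{\Delta}+4\Big)L^2\Big)>\delta .
$$

Taking $\gamma=1$ refutes both bounds in (3) for every $c>1$. For $0<c<1$ and large $T$, they hold by Corollary 5. Taking $c$ large, and using $\sigma_a^2\le\mu_\star+\Delta_a$, shows that neither bound in (3) can be repaired with a coefficient below $2$ on $\sigma_a^2$ or $\mu_\star$.

## 4 Proof of Theorem 4

We first show that, with probability at least $1-\delta$,
$$
n_{T,a}\,\Delta_a^2\le C v_a\qquad\text{for every sub-optimal arm } a.
\tag{5}
$$
If $6T\le15l$ this holds surely, because $T\le 2l\log 6\le C$ and $\Delta_a^2\le v_a$. So assume $6T>15l$. Then $C=2l\Lambda$ with $\Lambda=\log(15Kl/\delta)$. Set $m_a=\lfloor2\Lambda v_a/\Delta_a^2\rfloor$.

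The good event is that
$$
\hat\mu_{n,a_\star}\le\mu_\star<\hat\mu_{lm_a,\,a}\qquad\text{for all } 0\le n<T \text{ and all sub-optimal } a .
$$
By Lemma 3, it fails with probability at most
$$
Te^{-3l/7}+Kl\,e^{2-\Lambda}\le\frac\delta2+\frac{e^2\delta}{15}<\delta .
$$
On the good event, a sub-optimal arm $a$ with exactly $lm_a$ samples has a larger estimate than $a_\star$. Its estimate changes only when it is pulled, so it is not pulled again up to time $T$. Hence $n_{T,a}\le lm_a$, which gives (5).

Both regret bounds follow from (5). We have $v_a=\sigma_a^2+\mu_a\Delta_a$ and $v_a\le\mu_a=\mu_\star+\Delta_a$, so $v_a\le s_a+\Delta_a$. Writing $r_a=n_{T,a}\Delta_a$, we get
$$
(r_a-C)\,\Delta_a\le Cs_a .
$$
Dividing by $\Delta_a$ and summing over $a$ gives the first bound. Multiplying instead by $n_{T,a}$ gives $(r_a-C)\,r_a\le Cs_an_{T,a}$, and hence $r_a\le C+\sqrt{Cs_an_{T,a}}$. By Cauchy–Schwarz and $\sum_an_{T,a}\le T$,
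$$
\mathrm{regret}_T=\sum_ar_a\le CK+\sqrt{CT\sum_as_a}. \qquad\blacksquare
$$

## Appendix A: Proof of Proposition 6

One batch with unusually small losses is enough to keep a sub-optimal arm in play. We bound the probability of this from below.

**The instance.** For small $\varepsilon>0$, let $\mu_1=\varepsilon$ and $\mu_2=q=\varepsilon+\varepsilon^2$. Then $\Delta=\varepsilon^2$ and $\mu_\star/\Delta=1/\varepsilon$. Put $x=\varepsilon-\varepsilon^3$. The relative entropy of $\mathrm{Ber}(x)$ with respect to $\mathrm{Ber}(q)$ is
$$
d=\int_x^q\frac{u-x}{u(1-u)}\,du\le\frac{(q-x)^2}{2x(1-q)}=\frac{\varepsilon^3}{2}\big(1+O(\varepsilon)\big).
$$
Since $\gamma/2<c/(c+1)$, we can fix $\varepsilon$ so small that
$$
\rho:=\frac{(\gamma+5\varepsilon)\,d}{\varepsilon^3}<\frac{c}{c+1}.
$$

Now let $T\to\infty$. We have $L=(c+1)\log T+O(1)$ and $l=\frac72L+O(1)$. Define
$$
m=\big\lceil(\gamma+5\varepsilon)L/\varepsilon^3\big\rceil,\qquad M=\lfloor T/(2l)\rfloor ,
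$$
so that $l(m+M)\le T$ for large $T$. Let $S_i$ be the sum of the first $i$ losses in the first batch of arm $2$. Consider the independent events
$$
A=\{S_i\le xi\ \text{ for all } 0\le i\le m\},\qquad B=\{\hat\mu_{lM,1}>x\}.
$$

**The regret on $A\cap B$.** On $A$ we have $\hat\mu_{n,2}\le x$ for all $n\le lm$. Suppose that $n_{T,2}<lm$. Then $n_{T,1}>lM$, so arm $1$ was chosen in a round in which it had exactly $lM$ samples. On $B$, its estimate in that round exceeded $x$, while that of arm $2$ did not. This contradicts the decision rule. Hence $n_{T,2}\ge lm$, and for large $T$,
$$
\mathrm{regret}_T\ge lm\varepsilon^2\ge lL\Big(\frac\gamma\varepsilon+5\Big)>\frac72\Big(\frac{\gamma\mu_\star}{\Delta}+4\Big)L^2 .
$$

**The probability of $A\cap B$.** Each of the $l$ batch estimates in $\hat\mu_{lM,1}$ has variance at most $1/M$ and mean $\varepsilon M/(M+2)\to\varepsilon>x$. Chebyshev's inequality and a union bound give $\Pr(B)\ge1-O(l/M)\to1$.

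For $A$ we use the rotation argument of Dvoretzky and Motzkin (1947). Let $W_i=S_i-xi$ for $0\le i\le m$, and suppose that $W_m\le0$. Rotate the $m$ samples cyclically so that they begin just after an index $i^*$ maximizing $W_i$. Every centered partial sum of the rotated sequence has the form $W_j-W_{i^*}$ or $W_m+W_j-W_{i^*}$, so it is at most $0$. Thus, whenever $S_m\le xm$, at least one of the $m$ rotations satisfies the condition defining $A$.

All rotations have the same distribution, so Stirling's formula gives
$$
\Pr(A)\ge\frac1m\Pr\big(S_m=\lfloor xm\rfloor\big)=e^{-md+O(\log m)}=T^{-(c+1)\rho+o(1)} .
$$
Since $(c+1)\rho<c$, we conclude that $\Pr(A\cap B)>T^{-c}=\delta$ for all large $T$. $\blacksquare$
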